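\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\EDD}{\mathrm{EDD}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}

\title{How Far Can Average Consensus Beat Both\\
One-Shot and Centralized Change Detection?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Zhang and Xie observed in a four-sensor simulation that averaging CUSUM
statistics over a line can detect asynchronous changes faster than both the
one-shot scheme and the centralized sum of CUSUM statistics. We find the order
of the largest such gain for $N$ independent sensors whose observations shift
from $\mathcal N(0,1)$ to $\mathcal N(1,1)$, with the first change at time one
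and a common constraint on the average run length (ARL). Maximized over the ARL,
the change times and symmetric consensus weights, the gain has order $N^{1/5}$ on
a line and $\min\{(N\Delta)^{1/4},N^{1/3}\}$ on networks of maximum degree
$\Delta\ge3$. In contrast, suppose that the other sensors change at i.i.d.\ times
and that $\log\mathrm{ARL}\ge C_0\log^3N$ for an absolute constant $C_0$. Then the
gain is at most an absolute constant, for every network and every distribution of
the change times.
\end{abstract}

\section{Introduction}

A sensor network that watches for an abrupt change must decide how much evidence
to pool. The \emph{one-shot} scheme \cite{HZP} pools none, and stops when any local
CUSUM statistic is large. The \emph{centralized} scheme \cite{Mei} pools all of
it, and stops when the sum of these statistics is large. Liu, Zhang and Xie
\cite{LZX} proposed an intermediate procedure, in which neighbors repeatedly
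average their statistics. They bounded its average run length (ARL) and expected
detection delay (EDD) on a fixed network as the threshold grows. Their simulations
also show something that these bounds do not explain. In one of three experiments
with asynchronous changes, a line of four sensors was faster than \emph{both}
benchmarks. In the other two, one of the benchmarks was the fastest.

In this paper we determine how large this effect can be, in the Gaussian model of
those experiments. We call the ratio of the better benchmark's EDD to the
consensus EDD the \emph{gain}. Our first result is that the largest gain with $N$
sensors has order $N^{1/3}$ in general, $N^{1/4}$ for a fixed maximum degree of at
least three, and $N^{1/5}$ on a line. Our second result is that a large gain needs
spatial structure in the change. Suppose that the change reaches the other sensors
after i.i.d.\ delays, as in the two experiments where consensus did not win. If
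$\log\mathrm{ARL}$ is at least a constant times $\log^3N$, then no symmetric
consensus weights gain more than an absolute constant.

\subsection{Related work}

The first-order optimality of the centralized scheme for fixed $N$ is due to Mei
\cite{Mei}; see \cite{FS} for second-order theory. It is well known that the
one-shot scheme suits changes at few sensors and the centralized scheme suits
changes at many. Mixture and shrinkage rules \cite{XS,LZM,Chan} improve on both
in between, by applying a nonlinear function to each local statistic. Scanning
over clusters is the standard remedy when the affected sensors are close together
\cite{ACD}, and our extremal networks imitate such a scan. We ask what linear
averaging of the CUSUM statistics can do.

A different consensus version of CUSUM is studied in \cite{BMMW}. For hypothesis
testing, the loss of a distributed test relative to a fusion center is analyzed
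in \cite{LW,HW}, and an unavoidable loss is identified in \cite{CSMS}. These works
ask how closely a network approaches a centralized rule. We know of no earlier
bound, in either direction, on how the gain observed in \cite{LZX} can grow with
$N$.

\subsection{Background}

We take the pre-change law to be $\mathcal N(0,1)$ and the post-change law to be
$\mathcal N(1,1)$, so an observation $x$ has log-likelihood ratio $L=x-1/2$. The
CUSUM statistic \cite{Page} is $y^t=(y^{t-1}+L^t)^+$ with $y^0=0$. We write
$\Pp_\infty$ and $\E_\infty$ when there is no change, and put $m_t=\E_\infty y^t$.
This sequence increases to a limit $m\le1$.

The letters $c$ and $C$ denote positive absolute constants that may change from
line to line, and $\asymp$ means equality up to such constants. The norm
$\|\cdot\|$ is Euclidean and $e_v$ is a coordinate vector.

\section{Distributed consensus detection procedure}

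There are $N\ge2$ sensors with independent observations. Sensor $u$ has the
post-change law from time $\tau_u\in\{1,2,\dots,\infty\}$ on. As in \cite{LZX}, the
first change is at time one, so $\min_u\tau_u=1$. We call $\tau=(\tau_u)$ the
\emph{pattern}, and set
\[
n_u(t)=(t-\tau_u+1)^+,\qquad A(t)=\sum_u n_u(t).
\]
Thus $A(t)$ counts the post-change observations up to time $t$. Note that
$A(t)\ge t$ and that $A(t)/t$ is nondecreasing.

Let $\W_N$ be the set of symmetric nonnegative $N\times N$ matrices $W$ with
$W\one=\one$. Collect the local CUSUM statistics in a vector $y^t$. The procedure
of \cite{LZX} is
\[
z^t=W(z^{t-1}+y^t-y^{t-1}),\quad z^0=0,\qquad
T(W,b)=\inf\{t\ge1:\max_v z_v^t\ge b\}.
\]
Let $\W_{N,\Delta}$ consist of the matrices in $\W_N$ that have second largest
eigenvalue modulus below one and at most $\Delta$ nonzero off-diagonal entries in
each row. These are the consensus matrices of \cite{LZX} on networks of maximum
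degree at most $\Delta$.

The two benchmarks belong to the same family. The one-shot scheme is $W=I$, and
the centralized scheme is $W=J=\one\one^{\rm T}/N$. As in \cite{LZX}, the word
``centralized'' refers to this particular rule.

\section{Theoretical analysis of ARL and EDD}

Fix an ARL constraint $\gamma\ge1$ and put $h=\log\gamma$. The calibrated delay and
the gain are
\[
\EDD(W)=\inf\{\E_\tau T(W,b):\E_\infty T(W,b)\ge\gamma\},\qquad
R(W,\gamma,\tau)=\frac{\min\{\EDD(I),\EDD(J)\}}{\EDD(W)}.
\]
When the pattern is random, it is independent of the noise and $\E_\tau$ also
averages over it. All proofs are in the appendix.

\begin{theorem}[Largest gain]\label{t1}
For all $N\ge2$ and $\Delta\ge2$,
\[
\sup R(W,\gamma,\tau)\asymp
\begin{cases}
N^{1/5},&\Delta=2,\\
\min\{(N\Delta)^{1/4},\,N^{1/3}\},&\Delta\ge3,
\end{cases}
\]
where the supremum is over $W\in\W_{N,\Delta}$, $\gamma\ge1$ and deterministic
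patterns $\tau$. For $\Delta=2$ the order is attained on a line.
\end{theorem}

The exponents come from a balance. Against the centralized scheme, consensus
gains at most order $\log N+\sqrt{N/h}$. Against the one-shot scheme it gains at
most order $h$ in general, $\sqrt{h\Delta}$ with degree $\Delta$, and $h^{1/3}$ on a
line, in the relevant range of $h$. The largest gain therefore occurs when $N$ and
$\gamma$ grow together. The theorem also shows that degrees beyond $N^{1/3}$ do not
increase its order.

Next we consider changes with no spatial structure. For a random pattern define
\begin{equation}\label{tbar}
\bar t=\min\big\{t\ge1:\ \E A(t)\ge N(m-m_t)+\sqrt{Nh}+h\big\}.
\end{equation}

\begin{theorem}[I.i.d.\ delays]\label{t2}
There is an absolute constant $C_0$ with the following property. Let
$h\ge C_0\log^3N$ and $\tau_1=1$, and let $\tau_2,\dots,\tau_N$ be i.i.d.\ with any
law on $\{1,2,\dots,\infty\}$. Then
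\[
\inf_{W\in\W_N}\EDD(W)\ \asymp\ \min\{\EDD(I),\EDD(J)\}\ \asymp\ \min\{h,\bar t\}.
\]
In particular, $R(W,\gamma,\tau)\le C$ for every $W\in\W_N$.
\end{theorem}

The weights may be chosen with knowledge of $\gamma$ and of the delay
distribution. One might expect them to help, since the $N$ sensors test $N$
different weighted averages and one of these may happen to contain unusually many
early changes. A union bound over the sensors leaves room for a gain that grows
with $N$. The main step of the proof (Lemma~\ref{lmax}) rules this out. Averages
that have been mixed for $r$ steps behave like only $N\max_w(W^{2r})_{ww}$ different
tests, and the ARL constraint controls this number at every time scale.

The obstruction lies in the linear averaging, as the soft-thresholding rule of
\cite{LZM} shows.

\begin{corollary}[No choice of weights is near-optimal]\label{cor}
Let $N$ be large and $h=N^{1/3}$. Let $\tau_1=1$, and let each other $\tau_u$
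independently equal $1$ with probability $N^{-2/3}$ and $\infty$ otherwise. Then
$\EDD(W)\ge cN^{1/3}$ for every $W\in\W_N$. The rule that stops when
$\sum_u(y_u^t-\log N)^+\ge2\log(4\gamma)+2$ has ARL at least $\gamma$ and expected
delay at most $C\log N$.
\end{corollary}

\section{Examples}\label{sex}

We now describe networks that attain the orders in Theorem~\ref{t1} for large $N$.
Each starts from a block-diagonal matrix $W_0$ whose blocks, called
\emph{clusters}, have between $k$ and $3k$ sensors. Consecutive clusters are then
joined by one link of small weight. We take $h=N/k^2$. One cluster changes at time
one, and all other sensors change after time $h$. Both benchmarks then need time
of order $h$, while consensus needs at most order $h/k$. Below, $\mathcal L$ denotes
a graph Laplacian and $J_d$ is the $d\times d$ averaging matrix.

\smallskip\noindent\textbf{Line.}
Let $k=\lfloor N^{1/5}\rfloor$. Split the line into paths with between $k$ and $2k$
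sensors, and use the weights $I-\mathcal L/4$ on each.

\smallskip\noindent\textbf{Degree $\Delta\ge3$.}
Random cubic graphs have edge expansion bounded below by a positive constant with
high probability \cite{Bol}. Subdivide two or three edges of such a graph, apply
Cheeger's inequality \cite{HLW}, and use paths for small sizes. This gives an
absolute $\lambda_0<1$ and, for each $j\ge4$, a graph on $j$ vertices with the
following properties. Its degrees are at most three, two of its vertices have
degree at most two, and $U_j=I-\mathcal L/6$ has second largest eigenvalue modulus
at most $\lambda_0$. Put
\[
d=\max\big\{1,\lfloor\min(\Delta,N^{1/3})/8\rfloor\big\},\qquad
n=\lfloor(N/d^3)^{1/4}\rfloor\ge4,\qquad k=nd .
\]
Then $k\asymp\min\{(N\Delta)^{1/4},N^{1/3}\}$ and $k\le(Nd)^{1/4}\le N^{1/3}$.

If $d=1$, the clusters are matrices $U_j$ with $n\le j<2n$. If $d\ge2$, write
$N=dN_1+(d+1)N_2$ with $n\le N_2<n+d$. For large $N$ we have $N_1\ge n$. Split $N_1$
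and $N_2$ into parts $j\in[n,2n)$, and use the clusters $U_j\otimes J_d$ and
$U_j\otimes J_{d+1}$ respectively. Their degrees are at most $4d+3<\Delta$. In both
cases every cluster has two sensors that can accept another link.

\smallskip\noindent\textbf{The four-sensor experiments.}
The line in \cite{LZX} has link weights $3/8$, $1/8$, $3/8$, so it consists of two
loosely joined pairs. Consensus won in the experiment where one pair changed early
and the other late, which is a small version of the construction above. The other
two asynchronous experiments used i.i.d.\ exponential delays, the setting of
Theorem~\ref{t2}. Our results concern orders of magnitude and make no numerical
prediction for $N=4$.

\section{Conclusion}

In the Gaussian model, consensus can beat both benchmarks by a power of the
network size, and the best power is $1/5$, $1/4$ or $1/3$ according to the allowed
degree. For i.i.d.\ delays and $h\ge C_0\log^3N$ it gains at most a constant. For
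smaller $h$ our proof gives only the bound $C\log^3N$. We have not treated other
observation laws, asymmetric or time-varying weights, or sensor-specific
thresholds. It would also be interesting to know whether the constant in
Theorem~\ref{t2} can be replaced by $1+o(1)$.

\appendix
\section{Appendix}

Write $\delta y_u^t=y_u^t-y_u^{t-1}=\max\{L_u^t,-y_u^{t-1}\}$. Then
$L\le\delta y\le L^+$ and $|\delta y|\le|L|$. We write $W^s_{vu}$ for $(W^s)_{vu}$,
and put $B_1=W$ and $B_s=W^s-W^{s-1}$ for $s\ge2$. Unrolling the recursion gives
\begin{equation}\label{rep}
z^t=\sum_{s=1}^tW^s\,\delta y^{t-s+1}=\sum_{s=1}^tB_s\,y^{t-s+1}.
\end{equation}
We call $s$ the \emph{age} of the observation at time $t-s+1$. It follows that
$\E_\infty z_v^t=m_t$. As noted in \cite{LZX}, $\sum_vz_v^t=\sum_vy_v^t$. Hence
$T(W,b)\le T(J,b)$. The latter has finite mean under every pattern and under
$\Pp_\infty$, because $y^t\ge L^t$.

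Under $\Pp_\infty$ we have $\E L^+<1/4$, $\E|L|<1$, $\Pp(L\ge0)>0.3$, $\E e^L=1$ and
$\E e^{L/2}=e^{-1/8}$. Also $y_u^t$ has the law of $\max_{0\le j\le t}\Sigma_j$,
where $\Sigma_j=L^1+\dots+L^j$. Doob's inequality and the bound
$m-m_t\le\sum_{j>t}\E\Sigma_j^+\le\sum_{j>t}\E e^{\Sigma_j/2}$ give
\begin{equation}\label{basic}
\Pp_\infty(y_u^t\ge x)\le e^{-x},\qquad 0\le m_t-m_{t-1}\le\tfrac14,\qquad
m-m_t\le Ce^{-t/8}.
\end{equation}
By Bernstein's inequality \cite{BLM}, the average $\bar y^t$ over any $k$ sensors
satisfies
\begin{equation}\label{bern}
\Pp_\infty\big(\bar y^t\ge m+C(\sqrt{x/k}+x/k)\big)\le e^{-x},\qquad x>0.
\end{equation}
We first prove six lemmas.

\begin{lemma}[Fluctuations before the change]\label{lmom}
For $q\ge2$ and a finite deterministic array $a=(a_{j,u})$, under $\Pp_\infty$,
\[
\Big\|\sum_{j,u}a_{j,u}(y_u^j-m_j)\Big\|_{L^q}\le Cq^{3/2}\|a\|.
\]
\end{lemma}

\begin{proof}
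The sum $f$ is a centered Lipschitz function of the Gaussian variables $L_u^j$.
Pisier's inequality \cite{Pis} gives
$\|f\|_{L^q}\le C\sqrt q\,\big\|\|\nabla f\|\big\|_{L^q}$. Almost everywhere,
$\partial y_u^{j+i}/\partial L_u^j$ is the indicator of
$E_{j,i,u}=\{y_u^j,\dots,y_u^{j+i}>0\}$. On this event
$y_u^j+L_u^{j+1}+\dots+L_u^{j+i}>0$, so its probability is at most
$\E e^{y_u^j/2}e^{-i/8}\le2e^{-i/8}$. Minkowski's inequality now gives
\[
\big\|\|\nabla f\|\big\|_{L^q}
\le\sum_{i\ge0}\Big\|\sum_{j,u}a_{j+i,u}^2\one_{E_{j,i,u}}\Big\|_{L^{q/2}}^{1/2}
\le\|a\|\sum_{i\ge0}(2e^{-i/8})^{1/q}\le Cq\|a\|.\qedhere
\]
\end{proof}

For a deterministic pattern, let $t_J$ be defined by \eqref{tbar} with $A(t)$ in
place of $\E A(t)$.

\begin{lemma}[Upper bounds]\label{lup}
\leavevmode
\begin{enumerate}
\item[(a)] If a statistic is at or above its threshold with $\Pp_\infty$-probability
at most $1/(4\gamma)$ at each time, then the ARL is at least $\gamma$.
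\item[(b)] Fix a deterministic pattern and a group of $k$ sensors, with average
$\bar y^t$ and post-change count $A_G(t)$. If $x\ge k^{-1/2}$ and
$A_G(t_0)\ge k(m-m_{t_0}+x)$, then the first time that $\bar y^t\ge m+x$ has mean at
most $Ct_0$.
\item[(c)] $\EDD(I)\le C\log(4N\gamma)$. If $h\ge1$, then $\EDD(J)\le Ct_J$. The
thresholds that give these bounds do not depend on the pattern.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is the usual union bound, as in \cite{Mei,LZM}: the stopping time exceeds
each integer $n\in[0,2\gamma]$ with probability at least $1/2$.

(b) Let $t=jt_0$ with $j\ge8$, and put $A=A_G(t)\ge jA_G(t_0)\ge j\sqrt k$. Summing
over the group,
\[
k\bar y^t\ge\sum_uy_u^{t-n_u(t)}+Z,
\]
where $Z\sim\mathcal N(A/2,A)$ is the sum of the post-change log-likelihood ratios.
The terms on the right are independent. Each $y_u^{t-n_u(t)}$ is nonnegative, with
mean at least $m_t-n_u(t)/4$ and second moment at most $2$. So for $\lambda>0$,
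\[
\E e^{-\lambda k\bar y^t}\le\exp\{-\lambda(km_t+A/4)+\lambda^2(k+A)\}.
\]
Since $k(m+x)\le km_t+A/8$, Chernoff's bound gives
$\Pp(\bar y^t<m+x)\le e^{-A^2/(256(k+A))}\le e^{-j/512}$. Now sum over $j$.

(c) For $I$, use the threshold $m+\log(4N\gamma)$ and apply (b) to one sensor with
$\tau_u=1$. For $J$, use the threshold $m+C(\sqrt{h/N}+h/N)$ and apply (b) to all
sensors, with $t_0$ a constant multiple of $t_J$. Both thresholds meet the ARL
constraint by \eqref{basic}, \eqref{bern} and (a).
\end{proof}

From now on $C_0$ is a sufficiently large absolute constant. The next lemma turns
the ARL constraint into bounds on the powers of $W$. Its change of measure on a
window is in the spirit of Lai \cite{Lai}. We combine it with a time average,
because $z^t$ may remember its past for arbitrarily long.

\begin{lemma}[Size of the threshold]\label{lthr}
Let $W\in\W_N$, $h\ge C_0\log^3N$ and $\E_\infty T(W,b)\ge\gamma$. Then
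$\beta=b-m$ is positive. There is an absolute constant $K\ge1$, not depending on
$C_0$, such that $\kappa=K\beta/\sqrt h$ satisfies the following for every sensor $v$.
\begin{enumerate}
\item[(i)] $\sum_{s\le h}\|B_se_v\|^2\le\kappa^2$. In particular,
$N^{-1/2}\le\|We_v\|\le\kappa$.
\item[(ii)] $\sum_u\sum_{s=1}^{n_u}(W^s_{vu})^2\le\kappa^2$ for all integers
$n_u\ge0$ with $\sum_un_u\le h$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work under $\Pp_\infty$ and let the recursions continue after $T=T(W,b)$. Fix $v$,
and put $\ell=\lfloor h\rfloor+1$, $\theta=\sqrt h/5$ and $\Lambda=\E T\ge\gamma$.

Call $\Gamma>0$ \emph{attainable} if, for each $\nu\ge0$, there is a shift $\xi$ of
the log-likelihood ratios at times $\nu+1,\dots,\nu+\ell$ with three properties.
The shift at each time is a function of earlier observations. It always satisfies
$\|\xi\|\le6\theta$. Given the past $\mathcal F_\nu$, it raises $z_v^{\nu+\ell}$ by at
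least $\Gamma$ with probability at least $19/20$.

\smallskip\emph{Step 1: if $\Gamma$ is attainable, then
$\beta^+\ge\Gamma/2-C\gamma^{-1/4}$.}
Let $\zeta=L+1/2$ be the standard Gaussian noise in the window. Under the density
$\exp(-\langle\xi,\zeta\rangle-\|\xi\|^2/2)$, the shifted observations have the
original law. We have $\|\xi\|^2/2\le0.72h$ and
$\E[\langle\xi,\zeta\rangle^2\mid\mathcal F_\nu]\le1.44h$. Since $h$ is large, the
density is at least $e^{-3h/4}$ with conditional probability at least $19/20$.
Therefore
\[
\Pp(z_v^{\nu+\ell}\ge b-\Gamma\mid\mathcal F_\nu)
\le e^{3h/4}\,\Pp(z_v^{\nu+\ell}\ge b\mid\mathcal F_\nu)+\tfrac1{10}.
\]
Multiply by $\one\{T>\nu\}$, take expectations and sum over $\nu\ge0$. At most
$\ell$ values of $\nu<T$ have $z_v^{\nu+\ell}\ge b$. Hence
\[
\E\,\#\{1\le t<T:z_v^t\ge b-\Gamma\}\le\ell+\ell e^{3h/4}+\Lambda/10\le\Lambda/4.
\]
Since $z_v^t<b$ for all $t<T$, it follows that
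\begin{equation}\label{gap}
\E\sum_{1\le t<T}(b-z_v^t)\ge\Gamma\Lambda/2.
\end{equation}
On the other hand, \eqref{rep} gives
\[
Y_n:=\sum_{t=1}^n(z_v^t-m_t)=\sum_{j=1}^n\sum_uW^{n-j+1}_{vu}(y_u^j-m_j).
\]
The coefficient array has norm at most $\sqrt n$, so $\E Y_n^8\le Cn^4$ by
Lemma~\ref{lmom}. Thus $\Xi=\sup_{n\ge1}n^{-3/4}|Y_n|$ satisfies $\E\Xi^8\le C$, and
H\"older's inequality gives $\E|Y_{T-1}|\le\E[\Xi T^{3/4}]\le C\Lambda^{3/4}$. Also
$\sum_t(m-m_t)\le C$. So the left side of \eqref{gap} is at most
$\beta^+\Lambda+C\Lambda^{3/4}$, which proves the claim.

\smallskip\emph{Step 2: proof of (i).}
Put $\phi_{s,u}=(B_s)_{vu}$. Fix a parity, and let $F$ be the set of pairs $(s,u)$
with $s\le\ell$ of that parity and $\phi_{s,u}>0$. Suppose that
$\alpha=(\sum_F\phi_{s,u}^2)^{1/2}$ is positive. Ages are counted from time
$\nu+\ell$.

For $(s,u)\in F$, add $\xi_{s,u}=\theta\phi_{s,u}/\alpha$ to the observation of age
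$s$ at sensor $u$. This raises the CUSUM statistic at that time by some
$\eta\in[0,\xi_{s,u}]$. If $s\ge2$, subtract $\eta$ from the next observation, which
restores the original CUSUM path. The whole shift has norm at most $\sqrt2\,\theta$.

The function $x\mapsto(x+\xi_{s,u})^+-x^+$ is nondecreasing and 1-Lipschitz, and
the previous CUSUM value is nonnegative. So by \eqref{rep}, $z_v^{\nu+\ell}$ rises by
at least
\[
\sum_F\phi_{s,u}\big[(L_{s,u}+\xi_{s,u})^+-L_{s,u}^+\big],
\]
where $L_{s,u}$ is the unshifted value. This sum is independent of
$\mathcal F_\nu$, with mean at least $0.3\,\theta\alpha$ and variance at most
$\alpha^2$. By Chebyshev's inequality, $\theta\alpha/4$ is attainable.

For the odd parity, $\alpha\ge\|We_v\|\ge N^{-1/2}$. Since $\gamma^{-1/4}$ is
negligible compared with $\sqrt{h/N}$, Step 1 gives $\beta\ge c\sqrt{h/N}$. The error
term in Step 1 is then at most $\beta$, so
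\begin{equation}\label{att}
\Gamma\le4\beta\quad\text{for every attainable }\Gamma.
\end{equation}
Using both parities, we get $\sum_{s\le\ell}\|\phi_s^+\|^2\le C\beta^2/h$, where
$\phi_s=B_se_v$.

It remains to bound the negative parts. We have $\phi_1\ge0$, and
$\phi_s+\phi_{s+1}=W^{s-1}(W^2-I)e_v$ for $s\ge2$. Every eigenvalue $\lambda$ of $W$
satisfies $\sum_{s\ge2}\lambda^{2s-2}(1-\lambda^2)^2\le\lambda^2$. Hence
$\sum_{s\ge2}\|\phi_s+\phi_{s+1}\|^2\le\|\phi_1\|^2$. Entrywise,
$\phi_s^-\le\phi_{s+1}^++|\phi_s+\phi_{s+1}|$. It follows that
$\sum_{s<\ell}\|\phi_s\|^2\le5\sum_{s\le\ell}\|\phi_s^+\|^2$, which proves (i).

\smallskip\emph{Step 3: proof of (ii).}
Now let $F=\{(s,u):1\le s\le n_u\}$, and suppose that
$\alpha=(\sum_F(W^s_{vu})^2)^{1/2}$ is positive. Shift the observation $(s,u)\in F$
by $\xi_{s,u}=1+\theta W^s_{vu}/\alpha$. Then $\|\xi\|\le\sqrt h+\theta=6\theta$.

Increments outside $F$ are unchanged, since they precede the shifted observations
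at their sensor. On $F$, the new increment is at least $L+\xi$ and the old one is
at most $L^+$. So $z_v^{\nu+\ell}$ rises by at least
$\sum_FW^s_{vu}(\xi_{s,u}-L_{s,u}^-)$. This sum has mean at least $\theta\alpha$ and
variance at most $\alpha^2$. Thus $\theta\alpha/2$ is attainable, and \eqref{att}
gives (ii).
\end{proof}

Define the signal at sensor $v$ by
\[
S_v(t)=\sum_u\sum_{s=1}^{n_u(t)}W^s_{vu},
\]
and put $\epsilon_0=1/(4K^2)$.

\begin{lemma}[Lower bound on the delay]\label{llow}
Under the hypotheses of Lemma~\ref{lthr}, fix a deterministic pattern and an
integer $0\le t\le h$. If $\max_vS_v(t)\le\beta/2+m-m_t$, then
$\Pp_\tau(T(W,b)>t)\ge3/4$, and so $\E_\tau T(W,b)\ge\frac34(t+1)$. The condition holds
if $t\le\beta/2$, and it also holds if $A(t)\le\epsilon_0h$.
\end{lemma}

\begin{proof}
Let $\tilde y$ and $\tilde z$ be the statistics driven by the same noise with no
change. Then $y\ge\tilde y$, so
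$\delta y_u^j\le\delta\tilde y_u^j+\one\{j\ge\tau_u\}$. Since $W$ is nonnegative,
\eqref{rep} gives $z_v^j\le\tilde z_v^j+S_v(j)$.

Take $q=\log(4Nh)$. By Lemma~\ref{lmom} and Lemma~\ref{lthr}(i),
$\|\tilde z_v^j-m_j\|_{L^q}\le Cq^{3/2}\kappa$ for $j\le h$. By Markov's inequality and
a union bound, with probability at least $3/4$,
\[
\tilde z_v^j-m_j\le eCq^{3/2}\kappa<\beta/2\qquad\text{for all $v$ and all $j\le h$}.
\]
The last inequality holds because $C_0$ is large. On this event, every $j\le t$
satisfies $z_v^j<m_t+\beta/2+S_v(t)\le b$.

Finally, $S_v(t)\le t$ always. If $A(t)\le\epsilon_0h$, then Lemma~\ref{lthr}(ii) and
the Cauchy--Schwarz inequality give $S_v(t)\le\kappa\sqrt{A(t)}\le\beta/2$.
\end{proof}

The next lemma is the main step toward Theorem~\ref{t2}. It applies the familiar
$\ell^2$-to-$\ell^\infty$ smoothing property of a Markov kernel to an exponential
moment.

\begin{lemma}[Largest signal under i.i.d.\ delays]\label{lmax}
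Assume the hypotheses of Lemma~\ref{lthr}, and let $1\le t\le h/2$. Let
$n_1,\dots,n_N$ be i.i.d.\ in $\{0,\dots,t\}$ with mean $\bar n$, and put
$Q_v=\sum_u\sum_{s=1}^{n_u}W^s_{vu}$. Then
\begin{equation}\label{crude}
\E\max_vQ_v\le2\bar n+\kappa\sqrt t\,\log N.
\end{equation}
If moreover $\bar n\le\sqrt{h/N}$, then
\begin{equation}\label{fine}
\E\max_vQ_v\le2\bar n+\kappa\log N+C\kappa(th)^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\pi_s=\Pp(n_1\ge s)$, so that $\E Q_v=\sum_s\pi_s=\bar n$. By
Lemma~\ref{lthr}(ii),
\begin{equation}\label{single}
\sum_{s\le h}(W^s_{vu})^2\le\kappa^2\qquad\text{for all }u,v.
\end{equation}
So $Q_v$ is a sum of independent terms in $[0,\kappa\sqrt t]$. Take
$\lambda=1/(\kappa\sqrt t)$. Since $e^x\le1+2x$ on $[0,1]$, we have
$\E e^{\lambda Q_v}\le e^{2\lambda\bar n}$. Now
$\E\max_vQ_v\le\lambda^{-1}\log\sum_v\E e^{\lambda Q_v}$ gives \eqref{crude}.

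For \eqref{fine} we split $Q_v$ by age. By \eqref{crude} with $t=1$, age one
contributes at most $2\pi_1+\kappa\log N$ to the expected maximum. The other ages
lie in the blocks $[2r,4r)$, where $r=1,2,4,\dots$ and $2r\le t$. Fix such an $r$, and
put $\chi_u=\one\{n_u\ge2r\}$ and $\pi=\pi_{2r}$. The contribution of this block to
$Q_v$ is at most
\[
(W^rg)_v,\qquad\text{where }g=\sum_{s=r}^{3r-1}W^s\chi.
\]
Let $p=\max_w\|W^re_w\|^2=\max_wW^{2r}_{ww}$ and $M=Np\ge1$. The sequence
$j\mapsto W^{2j}_{ww}=\|W^je_w\|^2$ is nonincreasing. So Lemma~\ref{lthr}(i) and
\eqref{single} give
\begin{equation}\label{heat}
p\le\kappa^2,\qquad rp^2\le\kappa^2.
\end{equation}

For any $\lambda>0$, Jensen's inequality and the Cauchy--Schwarz inequality give
\[
e^{\lambda(W^rg)_v}\le\Big(\sum_wW^r_{vw}e^{\lambda g_w/2}\Big)^2
\le p\sum_we^{\lambda g_w}.
\]
The right side does not depend on $v$. Therefore
\begin{equation}\label{smooth}
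\E\max_v(W^rg)_v\le\lambda^{-1}\Big(\log M+\max_w\log\E e^{\lambda g_w}\Big).
\end{equation}
This replaces the $N$ of a union bound by $M$.

Now $g_w=\sum_uf_u\chi_u$, where $f=\sum_{s=r}^{3r-1}W^se_w$ is nonnegative. It
satisfies $\sum_uf_u=2r$ and $\|f\|^2\le4r^2p$. By \eqref{single}, also
$\max_uf_u\le\kappa\sqrt{2r}$. Take $\lambda=x/(\kappa\sqrt{2r})$ with $x>0$. Then
\[
\log\E e^{\lambda g_w}\le\pi\sum_u(e^{\lambda f_u}-1)
\le2r\pi\lambda+(2r\pi)(rp)\lambda^2e^x.
\]
By \eqref{heat} and the hypothesis on $\bar n$,
\[
2r\pi\le\bar n\le\sqrt{hp/M}\le\kappa\sqrt{h/M},\qquad rp\le\kappa\sqrt r.
\]
Substituting into \eqref{smooth}, we obtain
\[
\E\max_v(W^rg)_v\le2r\pi+\frac{\kappa\sqrt{2r}\,\log M}{x}
+\kappa\sqrt{h/M}\;xe^x.
\]
Choose $x=\frac14(r/h)^{1/4}(1+\log M)$. Then $e^x\le(eM)^{1/4}$, and
$(1+\log M)M^{-1/4}$ is bounded. So each of the last two terms is at most
$C\kappa(rh)^{1/4}$. Their sum over the dyadic values of $r$ is at most
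$C\kappa(th)^{1/4}$. Finally, $2r\pi_{2r}\le2\sum_{r<s\le2r}\pi_s$, so
$2\pi_1+\sum_r2r\pi_{2r}\le2\bar n$. This proves \eqref{fine}.
\end{proof}

\begin{lemma}[Clusters]\label{lcl}
Let $h\ge\max\{k,\log N\}$. Let $W_0\in\W_N$ be block diagonal, with block sizes in
$[k,3k]$. For a block $U$ of size $k_U$, put
$\rho_s=\max_v\|U^se_v-\one/k_U\|$. Suppose that every block satisfies
\begin{equation}\label{mix}
\sqrt k\sum_{s\ge1}\rho_s\le C_1h/k,\qquad\sum_{s\ge1}\rho_s^2\le C_1h/k^2.
\end{equation}
Then there is a threshold $b$ with $\E_\infty T(W_0,b)\ge2\gamma$ such that
$\E_\tau T(W_0,b+1)\le C_2h/k$ whenever a whole block changes at time one. The
constant $C_2$ depends only on $C_1$.
\end{lemma}

\begin{proof}
In this proof, constants may depend on $C_1$. Let $v$ lie in the block $U$, and let
$\bar y^t$ be the average over that block. By \eqref{rep},
\[
z_v^t-\bar y^t\le\sum_{s=1}^t\sum_{u\in U}\big|U^s_{vu}-1/k_U\big|\,|L_u^{t-s+1}|.
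\]
Under $\Pp_\infty$ the right side has mean at most $\sqrt{k_U}\sum_s\rho_s$. Its
Lipschitz constant is at most $(\sum_s\rho_s^2)^{1/2}$. Put
$x=\log(16N\gamma)\le Ch$. By Gaussian concentration \cite{BLM} and \eqref{mix}, it
exceeds $Ch/k$ with probability at most $e^{-x}$.

Together with \eqref{bern}, this gives a threshold $b=m+Ch/k$ with
$\Pp_\infty(\max_vz_v^t\ge b)\le2Ne^{-x}=1/(8\gamma)$. Lemma~\ref{lup}(a) shows that
the ARL is at least $2\gamma$. Within a block we have $\max_vz_v^t\ge\bar y^t$. So
Lemma~\ref{lup}(b), applied to the changed block, gives the delay bound.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

\textbf{Upper bounds.}
If $h<C_0\log^3N$, then $R\le\EDD(I)\le C\log^3N\le CN^{1/5}$. So assume
$h\ge C_0\log^3N$, and let $b$ be any threshold that meets the ARL constraint for
$W$. Put $D=\E_\tau T(W,b)\ge1$.

Let $t_*=\min\{t:A(t)>\epsilon_0h\}$. Lemma~\ref{llow}, applied at $t_*-1$, gives
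$D\ge\frac34t_*$. We have $A(jt_*)\ge j\epsilon_0h$ for integers $j\ge1$, and
$N(m-m_t)\le h$ for $t\ge C\log N$. Hence $t_J\le C(1+\sqrt{N/h})t_*+C\log N$. By
Lemma~\ref{lup}(c),
\begin{equation}\label{vsJ}
\EDD(J)/D\le C\big(\log N+\sqrt{N/h}\big).
\end{equation}
Lemma~\ref{lup}(c) and Lemma~\ref{llow} also give
\begin{equation}\label{vsI}
\EDD(I)\le Ch,\qquad D\ge c\min\{\beta,h\}.
\end{equation}
Since $\min\{h,\sqrt{N/h}\}\le N^{1/3}$, we get $R\le CN^{1/3}$.

If $W\in\W_{N,\Delta}$, then $\|We_v\|^2\ge1/(\Delta+1)$. So Lemma~\ref{lthr}(i) gives
$\beta\ge c\sqrt{h/\Delta}$, and $\EDD(I)/D\le C\sqrt{h\Delta}$. Since
$\min\{\sqrt{h\Delta},\sqrt{N/h}\}\le(N\Delta)^{1/4}$, we get $R\le C(N\Delta)^{1/4}$.

Now let $\Delta=2$, so that the network is a path or a cycle. If $h\ge N^{3/5}$,
then \eqref{vsJ} suffices. Otherwise put $k=\lfloor h^{1/3}/3\rfloor\ge4$ and
$t=\lfloor k^2/16\rfloor$. Label $2k+1$ consecutive sensors $-k,\dots,k$. Let
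$f_j=1-|j|/k$ on these sensors and $f=0$ elsewhere, and let $G$ be the support of
$f$. Whatever the weights are,
\[
\|f\|^2\ge k/4,\qquad
\langle f,(I-W)f\rangle=\sum_{\{u,w\}}W_{uw}(f_u-f_w)^2\le2/k.
\]
Since $1-\lambda^s\le s(1-\lambda)$ on $[-1,1]$, every $s\le t$ satisfies
\[
\sum_{v,u\in G}W^s_{vu}\ge\langle f,W^sf\rangle\ge k/4-2s/k\ge k/8.
\]
As $|G|<2k$, some $v\in G$ has $\sum_{u\in G}\sum_{s\le t}W^s_{vu}\ge t/16$. This sum has
at most $2kt\le h$ terms. By Lemma~\ref{lthr}(ii) and the Cauchy--Schwarz
inequality, it is at most $\kappa\sqrt h=K\beta$. Hence $\beta\ge ch^{2/3}$, and
\eqref{vsI} gives $\EDD(I)/D\le Ch^{1/3}\le CN^{1/5}$.

\medskip\noindent\textbf{Lower bounds.}
Taking $\gamma=1$ gives $R=1$, so we may assume that $N$ is large. Take $W_0$, $k$,
$h=N/k^2$ and the pattern from Section~\ref{sex}. Since $k\le N^{1/3}$, we have
$h\ge N^{1/3}\ge\max\{k,C_0\log^3N\}$.

\emph{The clusters satisfy \eqref{mix}.}
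On a path with $j$ sensors, $I-\mathcal L/4$ has the eigenvalues $\cos^2(\pi i/2j)$
for $0\le i<j$. Its unit eigenvectors have entries of modulus at most $\sqrt{2/j}$.
Therefore
\[
\rho_s^2\le\frac2j\sum_{i\ge1}e^{-4si^2/j^2}\le Cs^{-1/2}e^{-2s/j^2}.
\]
So $\sum_s\rho_s\le Ck^{3/2}$ and $\sum_s\rho_s^2\le Ck$. This gives \eqref{mix},
because $h\ge k^3$ for the line. For $\Delta\ge3$ we have
$\rho_s\le\lambda_0^s/\sqrt d$. This gives \eqref{mix}, because $h\ge k^2/d$ and
$k\ge d$.

\emph{Joining the clusters.}
Let $\mathcal L'$ be the Laplacian of the links between consecutive clusters, and
put $W_\varepsilon=W_0-\varepsilon\mathcal L'$. For small $\varepsilon>0$ this matrix is
nonnegative and irreducible, with a positive diagonal. So it lies in
$\W_{N,\Delta}$.

Let $b$ be the threshold from Lemma~\ref{lcl}. Each $z^t$ is continuous in
$\varepsilon$. Hence, on every sample path, as $\varepsilon\to0$,
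\[
T(W_0,b)\le\liminf T(W_\varepsilon,b)\le\limsup T(W_\varepsilon,b)\le T(W_0,b+1).
\]
The times $T(W_\varepsilon,b)$ are dominated by the integrable variable $T(J,b)$. By
Fatou's lemma in both directions, a small $\varepsilon$ gives ARL at least $\gamma$ and
$\EDD(W_\varepsilon)\le Ch/k$.

\emph{The benchmarks.}
For $W=I$, Lemma~\ref{lthr}(ii) gives $\lfloor h\rfloor\le\kappa^2$. So $\beta\ge ch$,
and $\EDD(I)\ge ch$ by Lemma~\ref{llow}. For $W=J$, Lemma~\ref{lthr}(i) gives
$\beta\ge c\sqrt{h/N}$, while $S_v(t)=A(t)/N\le3kt/N$ for $t\le h$. By
Lemma~\ref{llow},
\[
\EDD(J)\ge c\min\{h,\sqrt{Nh}/k\}=ch.
\]
Therefore $R(W_\varepsilon,\gamma,\tau)\ge ck$, which is the claimed order in both
cases. \qed

\subsection{Proof of Theorem \ref{t2}}

Since $I$ and $J$ belong to $\W_N$, it suffices to prove an upper bound for the
benchmarks and a lower bound for every $W$.

\medskip\noindent\textbf{The benchmarks.}
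By Lemma~\ref{lup}(c), $\EDD(I)\le Ch$ and $\EDD(J)\le C\,\E t_J$. Put
$k=\E A(\bar t)/\bar t\ge1$. The variable $A(\bar t)$ is a sum of independent terms in
$[0,\bar t]$, so its variance is at most $\bar t\,\E A(\bar t)$. By Chebyshev's
inequality, $A(\bar t)\ge\frac12\E A(\bar t)$ except with probability at most $4/k$.

On this event $A(2\bar t)\ge\E A(\bar t)$, so $t_J\le2\bar t$. In every case
$A(\lceil k\rceil\bar t)\ge k\bar t=\E A(\bar t)$, so $t_J\le2k\bar t$. Hence
$\E t_J\le10\bar t$.

\medskip\noindent\textbf{Arbitrary weights.}
Fix $W\in\W_N$ and a threshold that meets the ARL constraint. Let $\epsilon$ be a
small absolute constant, and put $t=\lfloor\epsilon\min\{h,\bar t-1\}\rfloor$. We
claim that
\begin{equation}\label{goal}
\Pp\big(\max_vS_v(t)\le\beta/2+m-m_t\big)\ge1/2.
\end{equation}
Lemma~\ref{llow} then gives
$\E_\tau T\ge\frac38(t+1)\ge c\min\{h,\bar t\}$, as required.

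We may assume that $t\ge1$. Put $\sigma=\sqrt{h/N}+h/N$ and $\bar n=\E n_2(t)$. The
inequality in \eqref{tbar} fails at time $\bar t-1\ge t/\epsilon$. Since $\E A(t)/t$ and
$m_t$ are nondecreasing,
\begin{equation}\label{small}
N\bar n\le\E A(t)\le\epsilon N(m-m_t+\sigma).
\end{equation}
By \eqref{single}, sensor 1 contributes at most
$\kappa\sqrt t\le K\sqrt\epsilon\,\beta$ to $S_v(t)$. Therefore
\[
S_v(t)\le K\sqrt\epsilon\,\beta+Q_v,
\]
where $Q_v$ is as in Lemma~\ref{lmax}, with $n_u=n_u(t)$ for $u\ge2$ and with $n_1$ an
independent copy of $n_2(t)$. There are three cases.

\smallskip\emph{Case 1: $m-m_t\ge\sigma$.}
Then \eqref{basic} gives $t\le C\log N$, and \eqref{small} gives
$\bar n\le2\epsilon(m-m_t)$. By \eqref{crude},
\[
\E\max_vS_v(t)\le K\sqrt\epsilon\,\beta+4\epsilon(m-m_t)+CK\beta\sqrt{\log^3N/h}.
\]
For small $\epsilon$ and large $C_0$, this is at most $\frac12(\beta/2+m-m_t)$.
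Markov's inequality gives \eqref{goal}.

\smallskip\emph{Case 2: $m-m_t<\sigma$ and $h\ge N$.}
Then $\E A(t)\le4\epsilon h$. If $\epsilon\le\epsilon_0/8$, then $A(t)\le\epsilon_0h$ with
probability at least $1/2$. The last statement of Lemma~\ref{llow} gives
\eqref{goal}.

\smallskip\emph{Case 3: $m-m_t<\sigma$ and $h<N$.}
Then $\bar n\le4\epsilon\sqrt{h/N}$. Also $\sqrt{h/N}\le K\beta$ by
Lemma~\ref{lthr}(i). By \eqref{fine},
\[
\E\max_vS_v(t)\le
K\beta\Big(\sqrt\epsilon+8\epsilon+\frac{\log N}{\sqrt h}+C\epsilon^{1/4}\Big).
\]
For small $\epsilon$ and large $C_0$, this is at most $\beta/4$. Markov's inequality
again gives \eqref{goal}. \qed

\subsection{Proof of Corollary \ref{cor}}

Here $\E A(t)\le2N^{1/3}t$ and $\sqrt{Nh}=N^{2/3}$, so $\bar t\ge N^{1/3}/2$.
Theorem~\ref{t2} gives the lower bound.

By \eqref{basic}, $\E_\infty\exp\{\frac12(y_u^t-\log N)^+\}\le1+1/N$. So the
thresholded sum is at least $2\log(4\gamma)+2$ with probability at most
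$1/(4\gamma)$ at each time. Lemma~\ref{lup}(a) gives the ARL bound.

Now condition on the set of affected sensors. Let $k$ be its size and $\bar y^t$ its
average. The thresholded sum is at least $k(\bar y^t-\log N)$. By
Lemma~\ref{lup}(b), the conditional expected delay is at most $C(\log N+h/k)$.
Finally, $k-1$ is binomial with parameters $N-1$ and $N^{-2/3}$. Hence
$\E[1/k]\le N^{-1/3}=1/h$, and the expected delay is at most $C\log N$. \qed

\end{document}
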